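\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Instruments for Sparse Regression: All or Nothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_q$ sensitivity of a regression design depends on a matrix of instruments, which the statistician is often free to choose. Taking the $p$ covariates as their own instruments gives the Dantzig selector, whose error bound grows like $\gamma^{-2}$ when the restricted eigenvalue is $\gamma$. We ask how many instruments it takes to do better.

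In the worst case the answer is all or nothing. At sparsity $s$, a suitable family of $2^{s-1}\binom ps$ instruments always improves the $\ell_1$ bound to order $\gamma^{-1}$. This is the count that appears in the $s$-comprehensive property of Dobriban and Fan. We prove that its exponent cannot be lowered. For every $\mu>0$ there are factor designs on which no family of at most $p^{(1-\mu)s}$ instruments improves the bound of the Dantzig selector by more than a constant factor.

The obstruction also applies to the actual estimation error, up to a logarithm. A polynomial gap remains when regularity is assumed on a much wider cone than the one on which sensitivity is measured.
\end{abstract}

\section{Introduction}

\subsection{Prologue}

How many instruments does a linear model need? The classical answer is one per covariate. However many instruments are available, two-stage least squares merges them into $p$ linear combinations, and under homoskedastic noise nothing is lost. When the covariates are exogenous, the optimal instruments are the covariates themselves.

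In sparse regression, the quality of a set of instruments is measured by its $\ell_q$ sensitivity. Dobriban and Fan \cite{DF} gave an explicit sufficient condition for it, the \emph{$s$-comprehensive} property, which calls for one instrument for each support and each sign pattern up to a global sign. That makes $2^{s-1}\binom ps$ instruments. They noted a trade-off between the number of instruments and their strength, and they also studied how sensitivity behaves when instruments are merged linearly. Read together, these results raise a question: \emph{can such an enormous family always be merged into a small one that works equally well?}

We show that it cannot. On some designs a family of the comprehensive size is far better than the covariates, while every family that is smaller by a fixed fraction in the exponent is no better than the covariates.

\subsection{Formal introduction}

Gautier and Tsybakov \cite{GT} introduced the $\ell_q$ sensitivities to analyze an instrumental variables version of the Dantzig selector \cite{CT}. With $L$ normalized instruments of sensitivity $\kappa$, the error bound is proportional to $\sqrt{\log L}/\kappa$. Extra instruments can only increase $\kappa$, and they cost only a logarithm. When the instruments are the covariates, $\kappa$ is at least of order $\gamma^2$, where $\gamma$ is the restricted eigenvalue (RE) \cite{BRT} or, for $q=1$, the compatibility constant \cite{GB}. Further lower bounds for a given set of instruments appear in \cite{DF,BHN}.

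There is good reason to optimize over the instruments. If the normalized design has smallest singular value $\gamma$, then $p$ well-chosen instruments replace $\gamma^{-2}$ by $\gamma^{-1}$ in the error (Example~\ref{ex:ols}). Pathak and Ma \cite{PM} showed that the resulting estimator is minimax over such designs, and that the Lasso is not. For $n<p$, Juditsky and Nemirovski \cite{JN11} call the instruments \emph{contrasts}. They compute $p$ contrasts that are optimal for a verifiable condition, which for designs far from square requires $s=O(\sqrt n)$. Their later work \cite{JN20,JN26} optimizes tractable upper bounds on the risk using polynomially many contrasts. These results do not say what is lost by keeping the number of contrasts small.

The known negative results concern other questions. Zhang, Wainwright and Jordan \cite{ZWJ} bound the prediction error of polynomial-time methods with sparse output, under a complexity assumption. Kelner, Koehler, Meka and Rohatgi \cite{KKMR21} show that a change of basis in the $\ell_1$ penalty cannot always rescue noiseless recovery. The notion closest to ours is in their later paper \cite{KKMR23}, which gives upper bounds on the size of a dictionary correlated with every exactly sparse combination of covariates. We know of no earlier superpolynomial lower bound on the number of instruments needed to attain the best sensitivity of a design.

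We study $\kappa_q^*(L)$, the largest sensitivity that $L$ instruments can give. Standard convexity arguments yield two lower bounds for it on every design (Proposition~\ref{prop:general}). Our main result is that both are attained on a single design, and that the weaker one stays sharp up to $L=p^{(1-\mu)s}$ (Theorem~\ref{thm:main}). We deduce a lower bound on the estimation error that holds for all choices of instruments at once (Theorem~\ref{thm:risk}). Finally, we show that assuming regularity on a wider cone does not remove the phenomenon (Theorem~\ref{thm:cone}). None of the results uses a complexity assumption, and the instruments may be computed from the design with unlimited resources.

Section~\ref{sec:setup} fixes the definitions. The results are stated in Section~\ref{sec:results}, discussed in Section~\ref{sec:disc}, and proved in Section~\ref{sec:proofs}.

\section{Setup}\label{sec:setup}

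\subsection{Regression problems and estimators}

We observe $Y=X\beta+\varepsilon$, where $X$ is a deterministic $n\times p$ matrix with $p\ge2$, the vector $\beta$ has at most $s$ nonzero entries, and $\varepsilon\sim N(0,\sigma^2I_n)$. A matrix with $n$ rows is \emph{normalized} if its columns have length at most $\sqrt n$. We always take $X$ normalized, and write $A=n^{-1/2}X$.

Any deterministic $n\times L$ matrix $Z$ can serve as a matrix of instruments. It defines the estimator
\begin{equation}\label{eq:est}
\hat\beta\in\arg\min\bigl\{|\beta'|_1:\ |n^{-1}Z^T(Y-X\beta')|_\infty\le\lambda\bigr\}.
\end{equation}
The Dantzig selector is the case $Z=X$. Since columns of $Z$ can be rescaled, \eqref{eq:est} covers $\ell_1$ minimization with the residual constrained to any symmetric polyhedron with $L$ pairs of facets. We call $\lambda$ \emph{admissible} if it is at least twice the median noise level, that is,
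\[
\Prob\bigl(|n^{-1}Z^T\varepsilon|_\infty\le\lambda/2\bigr)\ge1/2 .
\]

\subsection{Regularity properties}

Throughout, $1\le q\le2$. The cone $\cone(s,\alpha)$ consists of the vectors $v\in\R^p$ with $|v_{S^c}|_1\le\alpha|v_S|_1$ for some set $S$ of size $s$. We may always take $S$ to index the $s$ largest entries of $v$ in magnitude, and we do so. Then $|v_{S^c}|_q^q\le(|v_S|_1/s)^{q-1}\alpha|v_S|_1\le\alpha|v_S|_q^q$, so
\begin{equation}\label{eq:cone}
|v|_q\le(1+\alpha)|v_S|_q\le(1+\alpha)s^{1/q-1/2}|v_S|_2 .
\end{equation}

The matrix $A$ satisfies $RE(s,\alpha,\gamma)$ if $|Av|_2\ge\gamma|v_S|_2$ on the cone. With infima over the nonzero $v\in\cone(s,\alpha)$, define
\[
\phi_q=\inf_v\frac{s^{1/q-1/2}|Av|_2}{|v|_q},\qquad
\kappa_q(Z)=\inf_v\frac{s^{1/q}|n^{-1}Z^TXv|_\infty}{|v|_q}.
\]
Up to a factor $1+\alpha$, the number $\phi_1$ is the compatibility constant and $\phi_2$ is the restricted eigenvalue. By \eqref{eq:cone}, $RE(s,\alpha,\gamma)$ implies $\phi_q\ge\gamma/(1+\alpha)$. The number $\kappa_q(Z)$ is the $\ell_q$ sensitivity, normalized as in \cite{DF}. We write $z_1,\dots,z_L$ for the columns of $n^{-1/2}Z$, so that $n^{-1}Z^TXv$ has entries $z_l^TAv$.

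\begin{definition}
The \emph{optimal sensitivity} $\kappa_q^*(L)$ is the supremum of $\kappa_q(Z)$ over all normalized $n\times L$ matrices $Z$.
\end{definition}

Sensitivity controls the error in the usual way. Let $Z$ be normalized, $\alpha=1$ and $\lambda=4\sigma\sqrt{\log(2L)/n}$. With probability at least $1-1/(2L)$ we have $|n^{-1}Z^T\varepsilon|_\infty\le\lambda/2$. On this event $v=\hat\beta-\beta$ lies in $\cone(s,1)$ and $|n^{-1}Z^TXv|_\infty\le3\lambda/2$, whence
\begin{equation}\label{eq:error}
|\hat\beta-\beta|_q\le\frac{6\sigma s^{1/q}}{\sqrt n}\cdot\frac{\sqrt{\log(2L)}}{\kappa_q(Z)} .
\end{equation}
More instruments therefore improve this bound only if the sensitivity grows faster than $\sqrt{\log L}$.

With endogenous covariates, only linear combinations of some given instruments may be used. Let $P$ be the projection onto their span. Replacing $Z$ by $PZ$ does not lengthen its columns and leaves $Z^TPX$ unchanged. So the best sensitivity obtainable by merging is $\kappa_q^*(L)$ for the design $PX$, and the choice $Z=PX$ corresponds to two-stage least squares.

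\subsection{Notions from Gaussian processes}

Let $g$ denote a standard Gaussian vector, and let $H(t)=\Prob(N(0,1)>t)$. For $t\ge1$ and $x\ge0$ we have $H(t)\asymp e^{-t^2/2}/t$ and $H(t+x)\le e^{-tx}H(t)$. We use the following published facts, in which $C$ is an absolute constant.

\begin{itemize}
\item[(G1)] If $f$ is $1$-Lipschitz, then $\Prob(f(g)\ge\E f(g)+x)\le e^{-x^2/2}$. If $f$ is a seminorm and $\Prob(f(g)\le M)\ge1/2$, then $\E f(g)\le CM$ \cite[Sections 1.1 and 3.1]{LT}.
\item[(G2)] For $d\le N$, the singular values of a $d\times N$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ \cite{V}.
\item[(G3)] If $0<\delta<1$, $2s\le m\le p$ and $d\ge C\delta^{-2}s\log p$, there is a $d\times m$ matrix $F$ with the restricted isometry property of order $2s$ and constant $\delta$ \cite{V}. In particular,
\begin{equation}\label{eq:rip}
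|\langle Fx,Fx'\rangle-\langle x,x'\rangle|\le\delta|x|_2|x'|_2\quad\text{for all $s$-sparse }x,x'.
\end{equation}
\item[(G4)] Let $z_1,\dots,z_L\in\R^N$ and $W=\E\max_l|z_l^Tg|$. There are $f_1,f_2,\ldots\in\R^N$ with $|f_j|_2\le CW/\sqrt{\log(j+1)}$ such that every $z_l$ lies in the convex hull of $\{0,f_1,f_2,\dots\}$. This is the convex hull form of Talagrand's majorizing measure theorem \cite[Section 2.1]{T}.
\end{itemize}

\section{Results}\label{sec:results}

\subsection{What instruments can always achieve}

We begin with the bounds that hold on every design.

\begin{proposition}\label{prop:general}
Let $X$ be normalized, $1\le s\le p$ and $\alpha>0$.
\begin{enumerate}
\item For all $L$, we have $\kappa_q^*(L)\le\sqrt s\,\phi_q$.
\item If $L\ge2^{s-1}\binom ps$, then $\kappa_1^*(L)\ge\sqrt s\,\phi_1/(1+\alpha)$. If $L\ge10^s\binom ps$, then $\kappa_q^*(L)\ge\sqrt s\,\phi_q/(2+2\alpha)$.
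\item If $p\le L\le p^s$, then $\kappa_q^*(L)\ge\frac13\phi_1\phi_q\sqrt{\log L/\log p}$.
\end{enumerate}
\end{proposition}

For $q=1$, the instruments in part 2 are indexed by supports and sign patterns, exactly like the rows of an $s$-comprehensive matrix. They have $\log L=O(s\log p)$, so the factor $\sqrt s$ pays for their number in \eqref{eq:error}. The resulting error is of order $\phi_q^{-1}\sigma s^{1/q}\sqrt{\log p/n}$.

The instruments in part 3 are signed sums of several covariates. They only break even: for each $L$, the bound \eqref{eq:error} has the same factor $(\phi_1\phi_q)^{-1}$ as for the Dantzig selector. On some designs, a small family does much better than this.

\begin{example}\label{ex:ols}
Suppose $A^TA\succeq\gamma^2I_p$, and let $Z=\gamma X(A^TA)^{-1}$. Then $Z$ is normalized and $n^{-1}Z^TX=\gamma I_p$, so $\kappa_q^*(p)\ge\gamma/(1+\alpha)$. The estimator \eqref{eq:est} is soft-thresholded least squares, as studied in \cite{PM}.
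\end{example}

\subsection{An all-or-nothing threshold}

Example~\ref{ex:ols} has no analogue when the smallest singular value is replaced by the restricted eigenvalue.

\begin{theorem}\label{thm:main}
Fix $\alpha>0$ and $0<\mu<1$, and put $\xi=\mu^2/480$. Let $p$ be sufficiently large, and suppose that
\[
n\ge p^\mu,\qquad 1\le s\le p^\xi,\qquad p^{-\xi}\le\gamma\le(\log p)^{-3}.
\]
There is a normalized $n\times p$ design such that, for every $q\in[1,2]$, we have $\phi_q\asymp\gamma$ and
\[
\kappa_q^*(L)\asymp
\begin{cases}
\gamma^2\sqrt{\log L/\log p}, & p\le L\le p^{(1-\mu)s},\\[2pt]
\gamma\sqrt s, & L\ge10^s\binom ps .
\end{cases}
\]
For $q=1$ the second line holds as soon as $L\ge2^{s-1}\binom ps$. The implied constants and the lower bound on $p$ depend only on $\alpha$ and $\mu$.
\end{theorem}

Thus $\kappa_q^*(L)/\sqrt{\log L}$ has constant order all the way from $L=p$ to $L=p^{(1-\mu)s}$. It then rises by a factor $1/\gamma$, which can be a power of $p$, by the time $L$ reaches $p^{(1+o(1))s}$. In view of Proposition~\ref{prop:general}, the theorem gives the exact order of the worst-case sensitivity in both ranges of $L$. It also shows that the comprehensive count is the right threshold on the logarithmic scale.

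The design is a factor model. Most covariates are exact combinations of the factors, and the others are noisy proxies with Gaussian loadings. A sum of $s$ covariates of the first kind can be imitated by the proxies, but the cone imposes an $\ell_1$ budget. The budget forces the imitation onto the roughly $s/\gamma^2$ proxies that are best aligned with the sum. These sets of proxies are almost disjoint, even for supports that share most of their elements. Consequently, an instrument that is strongly correlated with the noise of one such set is of little use for nearly all the others.

\subsection{Estimation error}

Small sensitivity makes the bound \eqref{eq:error} large. The next result shows that the error itself is large.

\begin{theorem}\label{thm:risk}
Let $X$ be the design of Theorem~\ref{thm:main} with $\alpha=1$, and let $R=\sigma s^{1/q}\sqrt{\log p/n}$. There are $c,C>0$, depending only on $\mu$, such that the following hold.
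\begin{enumerate}
\item For some $Z$ with $10^s\binom ps$ columns and some admissible $\lambda$, every $s$-sparse $\beta$ satisfies $|\hat\beta-\beta|_q\le CR/\gamma$ with probability at least $1-1/p$.
\item For every $Z$ with at most $p^{(1-\mu)s}$ columns, normalized or not, and every admissible $\lambda$, there is an $s$-sparse $\beta$ such that, with probability at least $1/2$, all solutions of \eqref{eq:est} satisfy
\[
|\hat\beta-\beta|_q\ge\frac{cR}{\gamma^2\log p}.
\]
\end{enumerate}
\end{theorem}

The Dantzig selector already achieves $CR/\gamma^2$. So $p^{(1-\mu)s}$ instruments gain at most a factor of order $\log p$ over it. Part 2 allows a separate threshold for each instrument. It also allows thresholds calibrated to the joint law of the noise, which for correlated instruments can be much smaller than a union bound suggests.

\subsection{Changing the cone}

In sparse regression one often obtains a conclusion on one cone by assuming regularity on a wider one. That device does not remove the gap. Below, $\kappa_q^*$ refers to the narrow cone $\cone(s,\alpha)$.

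\begin{theorem}\label{thm:cone}
Fix $0<\alpha\le\alpha'$. There are $C,\xi>0$, depending only on $\alpha$ and $\alpha'$, such that the following hold.
\begin{enumerate}
\item For infinitely many $s$ there is an explicit normalized design, with $p\le s^6$, such that $\phi_1\asymp s^{-1/2}$ on both $\cone(s,\alpha)$ and $\cone(s,\alpha')$, and $\kappa_1^*(p^k)\le C^k\phi_1^2$ for every integer $k\ge1$.
\item For all large $p$ and all $s\le p^\xi$, there are $\psi\le p^{-\xi}$ and a normalized design such that $A$ satisfies $RE(s,\alpha',\psi)$, while
\[
\kappa_q^*(L)\le C\psi^{1+\xi}\sqrt{\log L/\log p}\qquad\text{for }p\le L\le p^{\xi s}.
\]
\end{enumerate}
\end{theorem}

Whatever the two openings are, polynomially many instruments can suffer the full quadratic loss, and $p^{\xi s}$ instruments can still lose a power of $p$.

\section{Discussion}\label{sec:disc}

The square in the usual $\gamma^{-2}$ error bound is not caused by a poor choice of instruments. Within the class \eqref{eq:est}, removing it on all regular designs takes about as many constraints as there are supports. This is a different obstacle from the $\mathsf{NP}$-hardness of checking regularity proved in \cite{DF}, since it remains when the design is known to be regular.

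The lower bounds concern $\ell_1$ minimization under a fixed list of linear constraints. They do not exclude efficient methods that reweight the penalty, choose instruments after seeing $Y$, or describe many constraints implicitly. We also leave open whether the logarithm in Theorem~\ref{thm:risk} can be removed, and whether the full quadratic loss in Theorem~\ref{thm:cone} can persist for exponentially many instruments.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:general}}

Part 1 follows from $|z_l^TAv|\le|Av|_2$. For the other parts we may assume $\phi_1,\phi_q>0$.

For part 2 we cover the cone by convex sets and use one separating direction for each, as in the construction of contrasts in \cite{JN20}. For a set $S$ of size $s$ and signs $e\in\{-1,1\}^S$, let
\[
B=\{v:\ e^Tv_S=1,\ |v_{S^c}|_1\le\alpha\}.
\]
This polyhedron lies in the cone and its points have $|v|_1\ge1$. Hence $|Av|_2\ge\phi_1/\sqrt s$ on $B$. Let $z$ be the unit vector pointing to the point of $AB$ nearest the origin. By convexity, $z^TAv\ge\phi_1/\sqrt s$ on $B$. A nonzero vector of the cone, scaled so that $|v_S|_1=1$, lies in one of the sets $B$ and has $|v|_1\le1+\alpha$. Since $e$ and $-e$ can share an instrument, the first claim follows.

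For general $q$, take a $1/2$-net of the unit sphere of the dual norm of $\ell_q$ on $\R^S$, with at most $5^s$ points. For $u$ in the net, use the polyhedron $\{v:\ |v_{S^c}|_1\le\alpha e^Tv_S,\ u^Tv_S\ge1\}$, if it is nonempty. On it $|Av|_2\ge s^{1/2-1/q}\phi_q$. A vector of the cone with $|v_S|_q=2$ lies in one of these sets, and has $|v|_q\le2+2\alpha$ by \eqref{eq:cone}. The same argument gives the second claim.

Part 3 uses Maurey's empirical method \cite{P}. Let $k=\lfloor\log(2L)/\log(2p)\rfloor$, so that $1\le k\le s$ and $k\ge\log L/(4\log p)$. As $z_l$ take the nonzero signed sums of $k$ columns of $A$, with repetitions allowed, scaled to unit length. Up to sign there are at most $(2p)^k/2\le L$ of them.

Fix $v$ in the cone with $|v|_1=1$, and put $D=|Av|_2\ge\phi_1/\sqrt s$. Let $\zeta$ be the average of $k$ independent vectors, each equal to $\operatorname{sgn}(v_j)A_j$ with probability $|v_j|$. Then $\E\zeta=Av$ and $\E|\zeta|_2^2\le D^2+1/k$. With $M=\max_l|z_l^TAv|$, we get $D^2=\E\,\zeta^TAv\le M\sqrt{D^2+1/k}$. Therefore
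\[
\frac MD\ge\frac{\phi_1}{\sqrt{\phi_1^2+s/k}}\ge\phi_1\sqrt{\frac k{2s}} .
\]
The last step uses $\phi_1\le1$, which holds because a vector $x$ of $s$ independent random signs has $\E|Ax|_2^2\le s$. As $D\ge s^{1/2-1/q}\phi_q|v|_q$, we conclude that $\kappa_q(Z)\ge\phi_1\phi_q\sqrt{k/2}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We carry out the construction with general parameters, so that it also serves for Theorem~\ref{thm:cone}. Fix $0<\alpha\le\alpha'$, $0<\mu<1$, $0<\rho_0<\rho<1$ and $\nu>0$. The constants $c,C$ may depend on these numbers, and $p$ is large in terms of them. Put
\[
N=\lceil p^{\mu/4}\rceil,\qquad m=p-N,\qquad K=s/\gamma^2,
\]
and assume that
\begin{equation}\label{eq:hyp}
\gamma\le(\log p)^{-3},\qquad N(K/N)^{2/(1+\rho)}\le p^{-2\nu}.
\end{equation}
These conditions imply $s\log^6p\le K\le p^{-\nu}\sqrt N$.

\subsubsection{The design}

Define $\tau$ by $H(\tau)=K/N$, so that $\tau^2\asymp\log p$ and $e^{-\tau^2/2}\le C\tau K/N$. Let $\eta=\tau^{-2}$ and $\delta=\eta/(6+4\alpha)$. By (G3) there is a $d\times m$ matrix $F$ satisfying \eqref{eq:rip} with $d\asymp s\log^3p$. Note that
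\begin{equation}\label{eq:d}
d\log^2p=o(K).
\end{equation}

Next we choose a family of supports by the Gilbert--Varshamov argument. Take $s$ disjoint blocks of $Q=\lfloor m/s\rfloor\ge p/(4s)$ coordinates, and consider the $Q^s$ sets with one element in each block. Each of them meets at most $2^sQ^{(1-\rho_0)s}$ such sets in more than $\rho_0s$ elements. Greedy selection gives a set $\Omega\subset\{0,1\}^m$ of vectors with $s$ ones such that
\begin{equation}\label{eq:code}
\langle y,y'\rangle\le\rho_0s\ \text{ for distinct }y,y'\in\Omega,\qquad
\Bigl(\tfrac12\bigl(\tfrac p{4s}\bigr)^{\rho_0}\Bigr)^s\le|\Omega|\le p^s .
\end{equation}
Let $u_y=Fy/|Fy|_2$. By \eqref{eq:rip}, $\langle u_y,u_{y'}\rangle\le(\rho_0+\delta)/(1-\delta)\le\rho$ for $y\ne y'$.

For a $d\times N$ matrix $G$ with columns $g_i$, and for $y\in\Omega$, define $T_y$, $h_y$ and $e_y$ by
\[
T_y=\{i:\ g_i^Tu_y>\tau\},\qquad \sum_{i\in T_y}g_i=h_yu_y+e_y,\quad e_y\perp u_y .
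\]
Then $h_y\ge\tau|T_y|$. Threshold sets of this kind are familiar from locality-sensitive filtering \cite{BDGL}.

\begin{lemma}\label{lem:G}
Given $t\in[1,\tau]$, there is a matrix $G$ with the following properties.
\begin{enumerate}
\item[(a)] Its columns have length at most $2\sqrt d$, and its singular values lie in $[\sqrt N/2,\,2\sqrt N]$.
\item[(b)] For all $y\in\Omega$, $K/2\le|T_y|\le2K$ and $|e_y|_2\le2\sqrt{d|T_y|}$.
\item[(c)] For all unit vectors $u\in\R^d$, $\ \sum_i(|g_i^Tu|-t)_+^2\le9NH(t)/t^2$.
\item[(d)] Summing over ordered pairs, $\sum_{y\ne y'}p^{\nu|T_y\cap T_{y'}|}\le6|\Omega|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be standard Gaussian. We show that (a), (b) and (c) each hold with probability $1-o(1)$, and that (d) holds with probability at least $1/2$.

Property (a) follows from (G1), (G2) and $\log N=o(d)$, $d=o(N)$.

For (b), the variable $|T_y|$ is binomial with mean $K$, so it leaves $[K/2,2K]$ with probability at most $2e^{-K/8}$. Given $T_y$, the vector $e_y$ is $\sqrt{|T_y|}$ times a standard Gaussian vector in $u_y^\perp$. Its bound therefore fails with probability at most $e^{-d/2}$. Both probabilities are $o(p^{-s})$, and a union bound applies.

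For (c), let $f(u)$ be the square root of the sum. It is the distance from $G^Tu$ to the cube $[-t,t]^N$, and hence a $1$-Lipschitz function of $G^Tu$. For fixed $u$,
\[
\E f(u)^2=4N\int_0^\infty xH(t+x)\,dx\le4NH(t)/t^2 .
\]
Take an $N^{-1/2}$-net of the sphere with at most $(3\sqrt N)^d\le N^d$ points. By (G1), with probability at least $1-N^{-d}$, we have $f\le2\sqrt{NH(t)}/t+2\sqrt{d\log N}$ on the net. Under (a), passing to the whole sphere adds at most $2$. By \eqref{eq:d}, $2\sqrt{d\log N}+2\le\sqrt K/\tau\le\sqrt{NH(t)}/t$. This proves (c).

For (d), let $y\ne y'$. An index $i$ lies in $T_y\cap T_{y'}$ only if $g_i^T(u_y+u_{y'})>2\tau$. So the size of the intersection is binomial, with mean at most
\[
Ne^{-\tau^2/(1+\rho)}\le C\tau^2N(K/N)^{2/(1+\rho)}\le p^{-\nu}.
\]
It follows that $\E\,p^{\nu|T_y\cap T_{y'}|}\le\exp(p^{-\nu}p^\nu)<3$. Markov's inequality finishes the proof.
\end{proof}

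Fix such a $G$, with $t$ to be specified later. Let
\[
a=\alpha\sqrt s\,\tau(1-4\eta),\qquad b=\frac a{4\sqrt d}\asymp\frac1{\log p},
\]
and define $A$ by its action on $v=(y,w)\in\R^m\times\R^N$:
\begin{equation}\label{eq:design}
Av=\bigl(\,b(Fy-a^{-1}Gw),\ \ w/2\,\bigr)\in\R^d\times\R^N .
\end{equation}
By \eqref{eq:rip} and Lemma~\ref{lem:G}(a), the columns of $A$ have length at most $1$. Since $d+N\le p^\mu$, we can add zero rows to reach any $n\ge p^\mu$. Set $X=\sqrt nA$.

\subsubsection{Weak directions}

Each $y\in\Omega$ extends to a vector of the cone on which the first block of \eqref{eq:design} vanishes.

\begin{lemma}\label{lem:weak}
For each $y\in\Omega$ there is $v_y=(y,w_y)$ such that $|w_y|_1\le(1-\eta)\alpha s$ and
\[
Av_y=\bigl(0,\ \tfrac12\omega_y(\one_{T_y}-\Delta_y)\bigr),\qquad 0<\omega_y\le2\alpha\gamma^2,\qquad |\Delta_y|_2\le p^{-\nu}.
\]
In particular $v_y\in\cone(s,\alpha)$, $|v_y|_q\ge s^{1/q}$, and $\phi_q\le C\gamma$.
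\end{lemma}

\begin{proof}
Let $\Delta_y=G^T(GG^T)^{-1}e_y$, $\ \omega_y=a|Fy|_2/h_y$ and $w_y=\omega_y(\one_{T_y}-\Delta_y)$. Then $Gw_y=\omega_yh_yu_y=aFy$, which gives the formula for $Av_y$. By Lemma~\ref{lem:G}(a,b) and \eqref{eq:d},
\[
|\Delta_y|_2\le4\sqrt{d|T_y|/N}\le K/\sqrt N\le p^{-\nu},\qquad
|\Delta_y|_1\le4\sqrt{d|T_y|}\le\eta|T_y| .
\]
Since $|Fy|_2\le(1+\eta)\sqrt s$ and $h_y\ge\tau|T_y|$, we have $\omega_y\le\alpha s(1-4\eta)(1+\eta)/|T_y|\le2\alpha\gamma^2$. Hence
\[
|w_y|_1\le\alpha s(1-4\eta)(1+\eta)^2\le(1-\eta)\alpha s .
\]
Finally, $|Av_y|_2\le\alpha\gamma^2(\sqrt{2K}+1)\le C\gamma\sqrt s$, so $\phi_q\le C\gamma$.
\end{proof}

\subsubsection{Restricted eigenvalues}

The next inequality will show that no vector of the cone is much weaker than the $v_y$.

\begin{lemma}\label{lem:re}
If $v\in\cone(s,\alpha')$ and $|v_S|_2=1$, then
\begin{equation}\label{eq:re}
1-(3+2\alpha')\delta-\frac{\alpha't}{\alpha\tau(1-4\eta)}
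\ \le\ C|Av|_2\left(\log p+\frac{\sqrt{NH(t)/s}}{t\tau}\right).
\end{equation}
\end{lemma}

\begin{proof}
Write $v=(y,w)$ and $D=|Av|_2$. We may assume $D\le1/8$, since otherwise the right side exceeds $1$. By \eqref{eq:design}, $|w|_2\le2D$. Splitting $w$ along $S$ and $S^c$ gives $|w|_1\le(2D+\alpha')\sqrt s$.

Let $x$ be the part of $y$ supported on $S$. Then $1-2D\le|x|_2\le1$, and we can set $u=Fx/|Fx|_2$. Split $y-x$ into $s$-sparse blocks $x_1,x_2,\dots$ in order of decreasing magnitude. As in \cite{CT},
\[
\sum_j|x_j|_2\le|x_1|_2+|y-x|_1/\sqrt s\le1+\alpha' .
\]
Each $x_j$ is orthogonal to $x$, so \eqref{eq:rip} gives
\[
u^TFy\ge|Fx|_2-\delta(1+\alpha')\frac{|x|_2}{|Fx|_2}\ge1-(3+2\alpha')\delta-2D .
\]
In the other direction, we use $|g_i^Tu|\le t+(|g_i^Tu|-t)_+$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:G}(c):
\[
u^TFy\le\frac Db+\frac{u^TGw}a\le\frac Db+\frac{t|w|_1}a+\frac{3\sqrt{NH(t)}}{at}\,|w|_2 .
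\]
Compare the last two displays, and substitute the bounds on $|w|_1$ and $|w|_2$ and the values of $a$ and $b$. This yields \eqref{eq:re}.
\end{proof}

\subsubsection{A small family of instruments misses a weak direction}

\begin{lemma}\label{lem:key}
Suppose $LN^2\le|\Omega|$. Let $z_1,\dots,z_L\in\R^n$ be arbitrary, and put $W=\E\max_l|z_l^Tg|$. Then some $y\in\Omega$ satisfies
\[
\max_l|z_l^TAv_y|\le C\gamma^2W/\sqrt{\log p}.
\]
\end{lemma}

\begin{proof}
Only the $N$ coordinates in the second block of \eqref{eq:design} matter. Restricting the $z_l$ to them does not increase $W$, by Jensen's inequality. So we work in $\R^N$.

Let $y$ be uniform on $\Omega$. We claim that for every unit vector $z$ and every $x>0$,
\begin{equation}\label{eq:tail}
\Prob\bigl(|z^T\one_{T_y}|\ge x\bigr)\le\frac{8K}{x^2|\Omega|}+8p^{-\nu x^2/4}.
\end{equation}
Let $\Omega'=\{y:z^T\one_{T_y}\ge x\}$ and $M=|\Omega'|$, and suppose that $M\ge4K/x^2$. Then
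\[
x^2M^2\le\Bigl|\sum_{y\in\Omega'}\one_{T_y}\Bigr|_2^2\le2KM+\sum_{y\ne y'\in\Omega'}|T_y\cap T_{y'}|,
\]
and $2KM\le x^2M^2/2$. Hence $M\ge2$, and the average intersection over distinct pairs in $\Omega'$ is at least $x^2/2$. Jensen's inequality and Lemma~\ref{lem:G}(d) give $\frac12M^2p^{\nu x^2/2}\le6|\Omega|^2$, so $M\le4|\Omega|p^{-\nu x^2/4}$. Applying the same argument to $-z$ proves \eqref{eq:tail}.

Now take the vectors $f_j$ from (G4). By Carath\'eodory's theorem, at most $L(N+1)$ nonzero $f_j$ are needed to represent all the $z_l$. For each of these, apply \eqref{eq:tail} to $f_j/|f_j|_2$ with $x_j^2=24\log(j+1)/(\nu\log p)$. The resulting probabilities sum to at most
\[
\frac{CL(N+1)K\log p}{|\Omega|}+8\sum_{j\ge1}(j+1)^{-6}.
\]
The first term is $o(1)$, because $LN^2\le|\Omega|$ and $K\le\sqrt N$. The second is less than $1/2$. So there is a $y$ for which all the needed $f_j$ satisfy
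\[
|f_j^T\one_{T_y}|\le|f_j|_2\,x_j\le CW/\sqrt{\log p}.
\]
By convexity, the same bound holds for every $|z_l^T\one_{T_y}|$. Also $|z_l|_2\le2W$, so $|z_l^T\Delta_y|\le2Wp^{-\nu}$. The formula for $Av_y$ in Lemma~\ref{lem:weak} completes the proof.
\end{proof}

For normalized instruments, $W\le\sqrt{2\log(2L)}$. Lemmas~\ref{lem:weak} and \ref{lem:key} therefore give
\begin{equation}\label{eq:upper}
\kappa_q^*(L)\le C\gamma^2\sqrt{\log L/\log p}\qquad\text{for }p\le L\le|\Omega|/N^2 .
\end{equation}

\subsubsection{Choice of parameters}

To prove Theorem~\ref{thm:main}, take
\[
\alpha'=\alpha,\qquad\rho_0=1-\mu/4,\qquad\rho=1-\mu/5,\qquad\nu=\mu^2/160,\qquad t=(1-5\eta)\tau .
\]
We have $K\le p^{3\xi}$ and $1+\mu/10\le2/(1+\rho)\le2$. Thus
\[
N(K/N)^{2/(1+\rho)}\le K^2N^{-\mu/10}\le p^{6\xi-\mu^2/40}=p^{-2\nu},
\]
and \eqref{eq:hyp} holds.

Since $(3+2\alpha)\delta=\eta/2$ and $(1-5\eta)/(1-4\eta)\le1-\eta$, the left side of \eqref{eq:re} is at least $\eta/2$. Since $\tau^2-t^2\le10$, we have $NH(t)\le CK$. The right side of \eqref{eq:re} is therefore at most $C|Av|_2(\log p+\eta/\gamma)\le C|Av|_2\,\eta/\gamma$. So $A$ satisfies $RE(s,\alpha,c\gamma)$. Together with Lemma~\ref{lem:weak}, this gives $\phi_q\asymp\gamma$.

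Because $(1-\xi)\rho_0>1-\mu/2$, the bound \eqref{eq:code} gives $|\Omega|\ge4p^{(1-\mu/2)s}$. As $N^2\le4p^{\mu/2}$,
\begin{equation}\label{eq:size}
|\Omega|/N^2\ge p^{(1-\mu)s}.
\end{equation}
Now \eqref{eq:upper} is the upper bound in the first range of $L$. All the remaining bounds follow from Proposition~\ref{prop:general}. \qed

\subsection{Proof of Theorem \ref{thm:risk}}

Part 1 follows from \eqref{eq:error} and Theorem~\ref{thm:main}, since $L=10^s\binom ps$ satisfies $L\ge p$ and $\log(2L)\le Cs\log p$.

For part 2, note that $n^{-1}Z^T\varepsilon$ has the law of $(\sigma n^{-1/2}z_l^Tg)_l$. Admissibility and (G1) give $W\le C\lambda\sqrt n/\sigma$. By \eqref{eq:size}, Lemma~\ref{lem:key} applies. Let $y$ be the vector it provides, and put $x=c\sigma\gamma^{-2}\sqrt{\log p/n}$. For small enough $c$,
\[
x\,|n^{-1}Z^TXv_y|_\infty\le\lambda/2 .
\]
Take $\beta=(xy,0)$, which is $s$-sparse. With probability at least $1/2$ we have $|n^{-1}Z^T\varepsilon|_\infty\le\lambda/2$. On this event, the vector $\beta-xv_y=(0,-xw_y)$ is feasible in \eqref{eq:est}. Every solution then has $|\hat\beta|_1\le(1-\eta)xs$, whereas $|\beta|_1=xs$. So the $\ell_1$ error on the support of $\beta$ is at least $\eta xs$. By H\"older's inequality, $|\hat\beta-\beta|_q\ge\eta xs^{1/q}$. The claim follows because $\eta\asymp1/\log p$. \qed

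\subsection{Proof of Theorem \ref{thm:cone}}

\subsubsection{An explicit design}

Fix a prime $r$ with $\alpha r\ge2(1+\alpha')$ and $\alpha^2r\ge2$. Let $s=r^h$ for an integer $h\ge1$, and let $B$ be the incidence matrix of points and affine lines in $\mathbb F_r^{3h}$. The design has one covariate for each point and one for each line, so $p\le s^6$. For $v=(y,w)$, with $y$ indexed by points and $w$ by lines, set
\[
Av=\bigl(\,y-(\alpha r)^{-1}Bw,\ \ w/2\,\bigr).
\]
The columns of $A$ have length at most $1$.

First we bound $\phi_1$ from below on the wide cone. Let $v\in\cone(s,\alpha')$ and $D=|Av|_2$, so that $|w|_2\le2D$. Let $P$ be the set of points in $S$, and let $n_\Lambda=|\Lambda\cap P|$ for each line $\Lambda$. Two points determine a line, so $\sum_\Lambda(n_\Lambda-1)_+^2\le\sum_\Lambda n_\Lambda(n_\Lambda-1)\le s^2$. Hence
\[
|y_P|_1\le\sqrt sD+\frac1{\alpha r}\sum_\Lambda n_\Lambda|w_\Lambda|\le\sqrt sD+\frac{|w|_1+2sD}{\alpha r}.
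\]
By the choice of $r$,
\[
\frac{|v|_1}{1+\alpha'}\le|v_S|_1\le|y_P|_1+2\sqrt sD\le4sD+\frac{|v|_1}{2(1+\alpha')} .
\]
Thus $\phi_1\ge1/(8(1+\alpha')\sqrt s)$ on both cones.

Next we exhibit weak directions. For an $h$-dimensional subspace $V$, let $T_V$ be the set of the $s(s-1)/(r(r-1))$ lines contained in $V$. Put $\omega=\alpha r(r-1)/(s-1)\le C/s$ and $v_V=(\one_V,\omega\one_{T_V})$. The second block has $\ell_1$ norm $\alpha s$, so $v_V\in\cone(s,\alpha)$. Each point of $V$ lies on $(s-1)/(r-1)$ lines of $T_V$, so $Av_V=(0,\frac12\omega\one_{T_V})$. In particular $|Av_V|_2\le C$, and $\phi_1\le C/\sqrt s$ on both cones.

Finally, let $V$ and $V'$ be independent and uniformly distributed. A fixed linearly independent $j$-tuple lies in $V'$ with probability at most $s^{-2j}$, and $V$ contains at most $s^j$ such tuples. So $\dim(V\cap V')\ge j$ has probability at most $s^{-j}$. Outside this event $|T_V\cap T_{V'}|\le r^{2j}$, and in all cases $|T_V\cap T_{V'}|\le s^2$.

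Given $z$ with $|z|_2\le1$, let $I(V)$ be the indicator of $z^T\one_{T_V}\ge2r^j$, and let $\pi=\E I(V)$. Then
\[
4r^{2j}\pi^2\le\bigl|\E\,I(V)\one_{T_V}\bigr|_2^2=\E\,I(V)I(V')\,|T_V\cap T_{V'}|\le r^{2j}\pi^2+s^{2-j}.
\]
For $j=12k+2$ this gives $\pi<s^{-6k}/2\le p^{-k}/2$. By a union bound over $p^k$ normalized instruments and both signs, some $V$ has $\max_l|z_l^TAv_V|\le\omega r^j$. Since $|v_V|_1\ge s$, we obtain $\kappa_1^*(p^k)\le Cr^{12k+2}/s$. This proves part 1.

\subsubsection{Exponentially many instruments}

For part 2, let $\theta=(\alpha/(2\alpha'))^2$. We use the design \eqref{eq:design} with
\[
\mu=\theta/64,\qquad\rho_0=\theta/32,\qquad\rho=\theta/16,\qquad K=N^{1/2-\theta/16},\qquad t=\sqrt\theta\,\tau .
\]
Put $\xi=\mu\theta/64$ and $\psi=N^{-1/2+\theta/4}$, so that $N^{-1/2}\le\psi\le p^{-\xi}$. For $s\le p^\xi\le N^{\theta/16}$,
\begin{equation}\label{eq:gap}
\gamma^2=s/K\le\psi N^{-\theta/8}\le\psi^{1+\theta/4}\le\psi^{1+\xi}.
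\end{equation}
Also $N(K/N)^{2/(1+\rho)}=N^{-\theta/(16+\theta)}$. So \eqref{eq:hyp} holds for some fixed $\nu>0$.

The left side of \eqref{eq:re} is now $1/2-o(1)$. Since $e^{-\tau^2/2}\le C\tau K/N\le N^{-1/2}$, we have $H(t)\le e^{-\theta\tau^2/2}\le N^{-\theta/2}$, and so $\sqrt{NH(t)}\le1/\psi$. The bracket on the right side of \eqref{eq:re} is therefore $o(1/\psi)$. It follows that $A$ satisfies $RE(s,\alpha',\psi)$ for large $p$.

By \eqref{eq:code}, $|\Omega|\ge4p^{\theta s/64}$, while $N^2\le4p^{\theta/128}$. Hence $|\Omega|/N^2\ge p^{\theta s/128}\ge p^{\xi s}$. Combining \eqref{eq:upper} with \eqref{eq:gap} proves part 2. \qed

\begin{thebibliography}{99}

\bibitem{BDGL} A. Becker, L. Ducas, N. Gama and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. \emph{Proc. SODA}, 2016.

\bibitem{BHN} A. Belloni, C. Hansen and W. Newey. High-dimensional linear models with many endogenous variables. \emph{J. Econometrics} 228, 2022. See also arXiv:1712.08102.

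\bibitem{BRT} P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 2009.

\bibitem{CT} E. Cand\`es and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35, 2007.

\bibitem{DF} E. Dobriban and J. Fan. Regularity properties for sparse regression. \emph{Commun. Math. Stat.} 4, 2016. arXiv:1305.5198.

\bibitem{GT} E. Gautier and A. Tsybakov. High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454, 2011; see also arXiv:1812.11330. Later versions are by E. Gautier and C. Rose.

\bibitem{GB} S. van de Geer and P. B\"uhlmann. On the conditions used to prove oracle results for the Lasso. \emph{Electron. J. Stat.} 3, 2009.

\bibitem{JN11} A. Juditsky and A. Nemirovski. Accuracy guarantees for $\ell_1$-recovery. \emph{IEEE Trans. Inform. Theory} 57, 2011. arXiv:1008.3651.

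\bibitem{JN20} A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. \emph{Electron. J. Stat.} 14, 2020.

\bibitem{JN26} A. Juditsky and A. Nemirovski. Recovering linear images of sparse signals from indirect observations. arXiv:2609.06182, 2026.

\bibitem{KKMR21} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. On the power of preconditioning in sparse linear regression. arXiv:2106.09207, 2021.

\bibitem{KKMR23} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Feature adaptation for sparse linear regression. arXiv:2305.16892, 2023.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{PM} R. Pathak and C. Ma. On the design-dependent suboptimality of the Lasso. arXiv:2402.00382, 2024.

\bibitem{P} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

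\bibitem{T} M. Talagrand. \emph{The Generic Chaining}. Springer, 2005.

\bibitem{V} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 2012.

\bibitem{ZWJ} Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{Proc. COLT}, 2014.

\end{thebibliography}

\end{document}
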